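\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\set}[1]{\left\{#1\right\}}

\title{Convolution Kernels That Do Not Create Inverses of Stieltjes Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

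\begin{abstract}
The valence of a probability measure on the line is the supremum of the number of inverses of a point under its Stieltjes transform. Chen and Olver bounded it by counting how often the density crosses a horizontal line, and Gaussian smoothing never creates such crossings. We ask which convolution kernels never increase the valence itself. The answer is the point masses and the Cauchy distributions: every other probability kernel sends some measure of finite valence to one of infinite valence. Quantitatively, if a kernel other than a point mass sends the measures of valence at most $N$ to measures of uniformly bounded valence, then its density is within a factor $1+O(1/N)$ of a Cauchy density, and this rate is optimal. For a Voigt kernel with Cauchy width $\gamma$ and Gaussian variance $\sigma^2$, the largest such $N$ is asymptotic to $\gamma^2/(8\sigma^2)$ as $\gamma/\sigma\to\infty$.
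\end{abstract}

\section{Introduction}
\label{section:introduction}

Let $\mu$ be a Borel probability measure on $\R$. Its Stieltjes transform
\begin{equation*}
    G_\mu(z)=\int_\R\frac{1}{z-x}\dd\mu(x)
\end{equation*}
maps the upper half-plane $\C^+$ into the lower half-plane $\C^-$. Write $n_\mu(\zeta)$ for the number of solutions of $G_\mu(z)=\zeta$ in $\C^+$, counted with multiplicity, and call
\begin{equation*}
    v(\mu)=\sup_{\zeta\in\C^-}n_\mu(\zeta)
\end{equation*}
the \textit{valence} of $\mu$. Thus $v(\mu)=1$ means that $G_\mu$ is univalent, and $v(\mu)=\infty$ means that $n_\mu$ is not bounded. Univalent Stieltjes transforms were studied by Bauer~\cite{bauer} and by Franz, Hasebe and Schlei{\ss}inger~\cite{fhs} in connection with Loewner chains and monotone probability. They include the transforms of all unimodal measures~\cite[Theorem 6.23]{fhs}.

Chen and Olver~\cite{chenolver} compute all inverses of $G_\mu$ by a contour integral method which takes a bound on the valence as its input. They obtain one from a horizontal line test: if a sufficiently regular, compactly supported density meets each horizontal line of positive height at most $2N$ times, then $v(\mu)\le N$. The effect of convolution on the number of crossings is classical. By Schoenberg's theorem~\cite{schoenberg}, the probability densities which never create sign changes are the P\'olya frequency functions, such as the Gaussian. By Ibragimov's theorem~\cite{ibragimov}, those which preserve unimodality are the log-concave ones. This suggests the corresponding question for the quantity that the test estimates: \textit{which convolution kernels never create inverses?}

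In this paper we answer this question, together with a quantitative version. A \textit{kernel} is any Borel probability measure $\kappa$ on $\R$, and we put
\begin{equation*}
    V_\kappa(N)=\sup\set{v(\mu*\kappa):v(\mu)\le N},\qquad N=1,2,\dots
\end{equation*}
The results are as follows.
\begin{itemize}
    \item The only kernels with $v(\mu*\kappa)\le v(\mu)$ for all $\mu$ are the point masses and the Cauchy distributions. For any other kernel there is a $\mu$ with $v(\mu)<\infty$ and $v(\mu*\kappa)=\infty$ (Theorem~\ref{theorem:characterisation}).
    \item If $\kappa$ is not a point mass and $V_\kappa(N)<\infty$, then $\kappa$ has a continuous density $k$, and $|\log(k/c)|\le\min(\pi/2,C/N)$ on $\R$ for some Cauchy density $c$. Here $C$ is an absolute constant (Theorem~\ref{theorem:stability}). In particular, Gaussian smoothing can give arbitrarily many inverses to a univalent Stieltjes transform (Example~\ref{example:gaussian}).
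    \item No fixed $N$ forces $\kappa$ to be Cauchy. The rate $1/N$ is attained by Voigt kernels, that is, convolutions of a Cauchy and a Gaussian distribution, which even satisfy $V_\kappa(N)\le N$. For Voigt kernels we also find the asymptotic location of the transition to $V_\kappa(N)=\infty$ (Theorem~\ref{theorem:voigt} and Example~\ref{example:sharp}).
\end{itemize}

The closest earlier work that we know concerns particular linear operations on univalent functions in the disc. Hartmann and MacGregor~\cite{hartmann} asked which matrix transformations of power series preserve univalence, and examined three of them. Goodman~\cite{goodman} showed that the mean of two univalent functions can have infinite valence, and Campbell and Singh~\cite{campbell} showed the same for the Libera transform of a univalent function. In the positive direction, P\'olya and Schoenberg~\cite{polya} used variation diminishing kernels to preserve the convexity of conformal maps. Our proofs lead to averages which do not vanish on a class of zero-free functions. If the class contained all zero-free functions, the Gleason--Kahane--\.Zelazko theorem~\cite{gleason,kahane} would force the average to be a point evaluation. We borrow the use of exponentials from that theorem, but have only functions of valence at most $N$ available.

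Section~\ref{section:preliminaries} fixes notation and lists the classical results that we use. Section~\ref{section:creating} shows that a kernel which creates one zero of a suitable test function creates arbitrarily many inverses. Section~\ref{section:rigidity} shows that the remaining kernels are point masses or close to Cauchy distributions. Section~\ref{section:voigt} treats Voigt kernels.

\begin{remark}
In~\cite{chenolver} inverses are counted on the whole complement of the support, and $\zeta$ may be real. By conjugation symmetry and the open mapping theorem, this gives the same supremum $v(\mu)$.
\end{remark}

\section{Preliminaries}
\label{section:preliminaries}

Zeros are always counted with multiplicity, and $C$ denotes an absolute constant which may change from line to line. We write $\D$ for the open unit disc and $\HH=\C^+\cup\R\cup\set\infty$ for the closure of $\C^+$ in the Riemann sphere. The notation $G_\mu$, $n_\mu$ and $v(\mu)$ is also used for non-zero finite positive measures.

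For a bounded holomorphic function $f$ on $\C^+$, define
\begin{equation*}
    T_\kappa f(z)=\int_\R f(z-t)\dd\kappa(t),\qquad\text{so that}\qquad G_{\mu*\kappa}=T_\kappa G_\mu .
\end{equation*}
The second formula holds for every $\mu$, since $|G_\mu(z)|\le \mu(\R)/\im z$. Let $\mathcal C_\gamma$ have density $\gamma/(\pi(x^2+\gamma^2))$, where $\gamma>0$. The \textit{Cauchy distributions} are the translates of these measures. Poisson's formula gives
\begin{equation}
    \label{eq:cauchyshift}
    T_{\mathcal C_\gamma}f(z)=f(z+\I\gamma),\qquad G_{\mu*\mathcal C_\gamma}(z)=G_\mu(z+\I\gamma).
\end{equation}
If $\kappa$ has a positive continuous density $k$, we measure its distance from the Cauchy family by
\begin{equation*}
    d(\kappa)=\inf_{c}\,\sup_{x\in\R}\left|\log\frac{k(x)}{c(x)}\right|,
\end{equation*}
where $c$ ranges over the Cauchy densities.

The next lemma follows from dominated convergence and Hurwitz's theorem. Its last part is essentially in~\cite[Section 4]{chenolver}.

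\begin{lemma}
\label{lemma:limits}
Let $f_n\to f$ locally uniformly on $\C^+$, where the $f_n$ are holomorphic.
\begin{itemize}
    \item If the $f_n$ are uniformly bounded, then $T_\kappa f_n\to T_\kappa f$ locally uniformly.
    \item If $f\not\equiv0$ has at least $M$ zeros in an open set, then so does $f_n$ for large $n$.
\end{itemize}
Moreover, if $\mu_n\to\mu\ne0$ weakly, then $v(\mu)\le\liminf v(\mu_n)$.
\end{lemma}

In Section~\ref{section:voigt} we need two further results.

\begin{theorem}[Hayman {\cite[Theorem 5.1]{hayman}}]
\label{theorem:hayman}
If $f$ is holomorphic and zero-free on $\D$ and takes each value at most $N$ times, then $|f'(0)|\le4N|f(0)|$.
\end{theorem}

\begin{theorem}[Sturm, see~\cite{angenent}]
\label{theorem:sturm}
Let $u$ be a smooth real solution of $u_t=\frac12u_{xx}$ on $[0,\tau]\times[a,b]$ with $u(t,a)>0$ and $u(t,b)>0$ for all $t$. Then the number of sign changes of $u(\tau,\cdot)$ is at most the number of zeros of $u(0,\cdot)$.
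\end{theorem}

Finally we introduce the test functions.

\begin{definition}[Admissible kernel]
Let $\mathcal S$ be the class of functions which are holomorphic, injective and zero-free on some neighbourhood of $\HH$ in the Riemann sphere. A kernel $\kappa$ is \textit{$N$-admissible} if, for every $\varphi\in\mathcal S$, the function $T_\kappa(\varphi^N)$ has no zero in $\C^+$. Here $\varphi^N$ is the $N$th power of $\varphi$.
\end{definition}

Note that $T_\kappa(\varphi^N)(\I y)\to\varphi(\infty)^N\ne0$ as $y\to\infty$, so this function never vanishes identically.

\section{Creating inverses by convolution}
\label{section:creating}

The aim of this section is to turn one zero of $T_\kappa(\varphi^N)$ into many inverses of a Stieltjes transform. We join the image of $\varphi$ to a much smaller copy of itself by a thin channel. The conformal map onto the resulting domain resembles a multiple of $\varphi$ in two distant places, and so the number of zeros doubles. Since $T_\kappa$ commutes with translations but not with other automorphisms of $\C^+$, the two copies must appear as horizontal translates. This is the purpose of the first lemma.

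\begin{lemma}[Thin channels]
\label{lemma:channel}
Let $\varphi\in\mathcal S$, $\Omega=\varphi(\C^+)$ and $J_n=\set{x\in\R:|x|\ge n}\cup\set\infty$. Let $\Omega_n\supset\Omega$ be uniformly bounded simply connected domains with $\partial\Omega\cap\Omega_n\subset\varphi(J_n)$. Let $\Phi_n:\C^+\to\Omega_n$ be conformal bijections with $\Phi_n(\I)=\varphi(\I)$. Suppose that there are points $z_n$ with
\begin{equation*}
    \im z_n\ge1,\qquad\Phi_n(z_n)\notin\Omega .
\end{equation*}
Then $z_n\to\infty$, and $\Phi_n\to\varphi$ locally uniformly on $\C^+$.
\end{lemma}

\begin{proof}
The map $\psi_n=\Phi_n^{-1}\circ\varphi$ is a univalent self-map of $\C^+$ which fixes $\I$. For $x\in(-n,n)$ we have $\varphi(x)\in\partial\Omega_n$, so $\psi_n(z)$ approaches $\R\cup\set\infty$ as $z\to x$. By Schwarz reflection, $\psi_n$ extends meromorphically to $D_n=\C\setminus J_n$. The extension is an open map which is injective off the real line, hence it is injective. It fixes $\pm\I$, and $\psi_n(0)\in\R\cup\set\infty$.

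Univalent meromorphic functions whose values at three given points stay uniformly apart on the sphere form a normal family. Consider any subsequence along which $\psi_n$ converges locally uniformly on $\C$. The limit $\psi$ is injective and meromorphic on $\C$, so it is a M\"obius map. It fixes $\pm\I$ and preserves $\R\cup\set\infty$. By Hurwitz's theorem, each compact subset of the sphere which avoids $\psi(\infty)$ is eventually contained in $\psi_n(D_n)$. However,
\begin{equation*}
    z_n\notin\Phi_n^{-1}(\Omega)=\psi_n(D_n)\cap\C^+ .
\end{equation*}
Therefore $z_n\to\psi(\infty)\in\R\cup\set\infty$ along the subsequence. Since $\im z_n\ge1$, we must have $\psi(\infty)=\infty$, and so $\psi$ is the identity.

It follows that $z_n\to\infty$ and $\psi_n\to\mathrm{id}$ along the whole sequence. As $\Phi_n\circ\psi_n=\varphi$, Montel's theorem gives $\Phi_n\to\varphi$.
\end{proof}

The domains $\Omega_n$ will be built as follows. Let $\Omega'$ be a bounded Jordan domain with piecewise smooth boundary whose closure is disjoint from $\overline\Omega$. Let $\ell$ be a smooth simple arc from $\varphi(\infty)$ to a smooth point of $\partial\Omega'$, which is transversal to the boundaries and otherwise avoids both closures. Adding a thin tube around $\ell$ to $\Omega\cup\Omega'$ gives a Jordan domain. It meets $\partial\Omega$ and $\partial\Omega'$ only in arbitrarily short arcs around the ends of $\ell$. We call this \textit{joining $\Omega$ and $\Omega'$ along $\ell$}.

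\begin{proposition}
\label{proposition:doubling}
If $\kappa$ is not $N$-admissible, then for every $M$ there is a $\varphi\in\mathcal S$ such that $T_\kappa(\varphi^N)$ has at least $M$ zeros in $\C^+$.
\end{proposition}

\begin{proof}
The case $M=1$ is the hypothesis, so it suffices to pass from $M$ to $2M$. Let $\varphi$ give at least $M$ zeros and put $\Omega=\varphi(\C^+)$. Since $0\notin\overline\Omega$, the closures of $\Omega$ and $\lambda\Omega$ are disjoint for some small $\lambda>0$. Join these domains along an arc from $\varphi(\infty)$ to $\lambda\varphi(\infty)$ which avoids $0$. With thin enough tubes we obtain domains $\Omega_n\not\ni0$ which satisfy the hypotheses of Lemma~\ref{lemma:channel} for both $\varphi$ and $\lambda\varphi$.

Any two distinct points of $\C^+$ can be moved by an automorphism to $\I$ and $\I+x$, for some $x>0$. We can therefore choose conformal bijections $\Phi_n:\C^+\to\Omega_n$ with
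\begin{equation*}
    \Phi_n(\I)=\varphi(\I),\qquad\Phi_n(\I+x_n)=\lambda\varphi(\I),\qquad x_n>0 .
\end{equation*}
Apply Lemma~\ref{lemma:channel} to $\varphi$ and $\Phi_n$ with $z_n=\I+x_n$, and then to $\lambda\varphi$ and $\Phi_n(\cdot+x_n)$ with $z_n=\I-x_n$. Together with Lemma~\ref{lemma:limits}, this shows that $x_n\to\infty$ and that
\begin{equation*}
    T_\kappa(\Phi_n^N)\to T_\kappa(\varphi^N),\qquad T_\kappa(\Phi_n^N)(\cdot+x_n)\to\lambda^NT_\kappa(\varphi^N)
\end{equation*}
locally uniformly. So for large $n$ the function $T_\kappa(\Phi_n^N)$ is not identically zero and has at least $2M$ zeros.

Fix such an $n$. Let $m_r$ be the M\"obius self-map of $\C^+$ which corresponds to $w\mapsto rw$ on $\D$ under the Cayley transform, where $0<r<1$. Then $\Phi_n\circ m_r\in\mathcal S$, and by Lemma~\ref{lemma:limits} it still gives at least $2M$ zeros when $r$ is close to $1$.
\end{proof}

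One more channel turns these functions into Stieltjes transforms.

\begin{theorem}[Creation of inverses 1]
\label{theorem:creation1}
Suppose that $\kappa$ is not $N$-admissible. For every $M$ there are a probability measure $\mu$ with a continuous, compactly supported density and a point $\zeta\in\C^-$ such that
\begin{equation*}
    v(\mu)\le N,\qquad n_\mu(\zeta)=0,\qquad n_{\mu*\kappa}(\zeta)\ge M .
\end{equation*}
In particular $V_\kappa(N)=\infty$.
\end{theorem}

\begin{proof}
Take $\varphi$ from Proposition~\ref{proposition:doubling}. After multiplying it by a constant, the closure of $\Omega=\varphi(\C^+)$ lies in $0<|w|<1/4$. Using the principal root, let
\begin{equation*}
    \Omega'=\set{\omega^{1/N}:|\omega-1|<\tfrac12,\ \re\omega<1}.
\end{equation*}
Its closure meets the disc $|w|\le2^{-1/N}$ only at the point $2^{-1/N}$. Join $\Omega$ and $\Omega'$ along an arc from $\varphi(\infty)$ to this point which runs in $0<|w|<2^{-1/N}$. With thin enough tubes we obtain Jordan domains $\Omega_n$ as in Lemma~\ref{lemma:channel}. They agree with $\Omega'$ near $1$, and
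\begin{equation}
    \label{eq:halfplane}
    w\ne0\quad\text{and}\quad\re w^N<1\qquad\text{for all }w\in\Omega_n .
\end{equation}
By Carath\'eodory's theorem, the conformal bijections $\Phi_n:\C^+\to\Omega_n$ extend to homeomorphisms of the closures. Normalise them by $\Phi_n(\I)=\varphi(\I)$ and $\Phi_n(\infty)=1$. Lemma~\ref{lemma:channel} applies with $z_n=\I y_n$ for sufficiently large $y_n$, so $\Phi_n\to\varphi$. Fix $\Phi=\Phi_n$ such that $T_\kappa(\Phi^N)$ has at least $M$ zeros.

The function $g=\I(\Phi^N-1)$ is continuous on $\HH$ and vanishes at $\infty$. It maps $\C^+$ into $\C^-$ by \eqref{eq:halfplane}. It is real at real points of large modulus, since $\re w^N=1$ on $\partial\Omega'$ near $1$. Hence $\rho=-\frac1\pi\im g$ is a continuous, non-negative, compactly supported function on $\R$. By Poisson's formula, $g$ and the Stieltjes transform of $\rho$ have the same imaginary part on $\C^+$. Both vanish at infinity, so they are equal.

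Put $m=\int\rho\dd x>0$, $\dd\mu=m^{-1}\rho\dd x$ and $\zeta=-\I/m$. Then
\begin{equation*}
    G_\mu-\zeta=\frac\I m\Phi^N,\qquad G_{\mu*\kappa}-\zeta=\frac\I mT_\kappa(\Phi^N).
\end{equation*}
Since $\Phi$ is injective and zero-free, all three claims follow.
\end{proof}

At the cost of one additional inverse, these examples can be combined into a single measure.

\begin{theorem}[Creation of inverses 2]
\label{theorem:creation2}
If $\kappa$ is not $N$-admissible, then there is a probability measure $\mu$ with $v(\mu)\le N+1$ and $v(\mu*\kappa)=\infty$.
\end{theorem}

\begin{proof}
By a \textit{mixture} we mean a non-zero finite combination $\alpha$ of Cauchy distributions with positive coefficients. Then $G_\alpha$ is rational with poles in $\C^-$, and its only zero in $\HH$ is a simple one at $\infty$. Let $\bar n_\alpha(\zeta)$ count the solutions of $G_\alpha=\zeta$ in $\HH$, and let $\bar v(\alpha)=\max_{\zeta\in\C}\bar n_\alpha(\zeta)$.

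\textit{Step 1: for each $M$ there is a mixture $\nu_M$ with $\bar v(\nu_M)\le N$ and $v(\nu_M*\kappa)\ge M$.} Take $\mu$ from Theorem~\ref{theorem:creation1}. By Lemma~\ref{lemma:limits}, $v(\mu*\mathcal C_\delta*\kappa)\ge M$ for some $\delta>0$. The function $G_\mu(z+\I\delta)$ is holomorphic near $\HH$ and takes each value at most $N$ times on $\HH$. Approximate $\mu$ weakly by finitely supported measures $\mu_j$ on a fixed compact interval. Then $G_{\mu_j}(z+\I\delta)\to G_\mu(z+\I\delta)$ uniformly near the compact set $\HH$. If infinitely many of these functions took some value $N+1$ times on $\HH$, then so would the limit, by Hurwitz's theorem. Thus $\nu_M=\mu_j*\mathcal C_\delta$ works for large $j$.

\textit{Step 2: if $\alpha$ and $\beta$ are mixtures and $\beta_X$ is the translate of $\beta$ by $X$, then}
\begin{equation}
    \label{eq:adding}
    \bar v(\alpha+\beta_X)\le\max_{\zeta\in\C}\big(\bar n_\alpha(\zeta)+\bar n_\beta(\zeta)\big)\qquad\textit{for all large }X .
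\end{equation}
Otherwise the bound fails for some $X_j\to\infty$ at values $\zeta_j$. These are bounded, so we may assume that $\zeta_j\to\zeta$. Let $p$ and $q$ be the degrees of $G_\alpha$ and $G_\beta$. The functions $G_\alpha-\zeta$ and $G_\beta-\zeta$ have $p-\bar n_\alpha(\zeta)$ and $q-\bar n_\beta(\zeta)$ zeros in the open half-plane $\C^-$. By Hurwitz's theorem, $G_\alpha+G_\beta(\cdot-X_j)-\zeta_j$ eventually has at least the sum of these numbers of zeros in $\C^-$. Its degree is at most $p+q$, so it has at most $\bar n_\alpha(\zeta)+\bar n_\beta(\zeta)$ zeros in $\HH$. This is a contradiction.

\textit{Step 3.} We construct mixtures $\alpha_k$ with $\bar v(\alpha_k)\le N+1$ and $v(\alpha_k*\kappa)\ge k$, starting from $\alpha_1=\nu_1$. Given $\alpha_k$, use Lemma~\ref{lemma:limits} to choose $\delta_k>0$ such that $v(\alpha*\kappa)\ge k$ for every positive measure $\alpha$ within total variation distance $\delta_k$ of $\alpha_k$. There is also an $r>0$ with $\bar n_{\alpha_k}(\zeta)\le1$ for $|\zeta|\le r$.

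Let $\beta$ be a multiple of $\nu_{k+1}$ so small that $|G_\beta|\le r$ on $\HH$ and that its mass is at most $2^{-k}\min_{j\le k}\delta_j$. Then $\bar n_{\alpha_k}+\bar n_\beta\le N+1$ everywhere. Also $G_{(\alpha_k+\beta_X)*\kappa}(\cdot+X)\to G_{\beta*\kappa}$ as $X\to\infty$. By \eqref{eq:adding} and Lemma~\ref{lemma:limits}, we may take $\alpha_{k+1}=\alpha_k+\beta_X$ with $X$ large.

The $\alpha_k$ converge in total variation to a measure $\alpha$ which lies within $\delta_k$ of $\alpha_k$ for every $k$. Hence $v(\alpha*\kappa)=\infty$, while $v(\alpha)\le N+1$ by Lemma~\ref{lemma:limits}. Normalising $\alpha$ gives $\mu$.
\end{proof}

\section{Kernels that keep the number of inverses bounded}
\label{section:rigidity}

We now study admissible kernels, and it is convenient to do so on the unit circle. Let $X$ have law $\kappa$, let $\chi$ be any M\"obius map from $\C^+$ onto $\D$, and put $Z=\chi(-X)$. Suppose that $f$ is holomorphic, injective and zero-free near $\overline\D$. For small $\delta>0$ the function $\varphi(z)=f(\chi(z-\I\delta))$ lies in $\mathcal S$, and $T_\kappa(\varphi^N)(\I\delta)=\E[f(Z)^N]$. So an $N$-admissible kernel satisfies
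\begin{equation}
    \label{eq:nonvanishing}
    \E\big[f(Z)^N\big]\ne0\qquad\text{for all such }f .
\end{equation}
Densities on the circle are taken with respect to normalised arclength. The change of variable preserves ratios of densities, and the Cauchy distributions correspond to the Poisson kernels
\begin{equation*}
    P_a(\omega)=\frac{1-|a|^2}{|\omega-a|^2},\qquad a\in\D,\quad|\omega|=1 .
\end{equation*}
We give $\D$ the hyperbolic metric $2|\mathrm dz|/(1-|z|^2)$. By Harnack's inequality, $|\log(P_a/P_b)|$ is at most the hyperbolic distance from $a$ to $b$.

We begin with $N=1$, for which squares of M\"obius maps are the only test functions needed.

\begin{proposition}
\label{proposition:one}
If $\kappa$ is $1$-admissible and is not a point mass, then $Z$ has a continuous density $p$, and $|\log(p/P_b)|\le\pi/2$ for some $b\in\D$.
\end{proposition}

\begin{proof}
The function $\E\frac{1+wZ}{1-wZ}$ has positive real part on $\D$ and equals $1$ at $0$. By the Schwarz lemma,
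\begin{equation}
    \label{eq:schur}
    \E\,\frac{1+wZ}{1-wZ}=\frac{1+wS(w)}{1-wS(w)}
\end{equation}
for a holomorphic $S$ with $|S|\le1$. Since $Z$ is not constant, $|S(0)|=|\E Z|<1$, and so $S$ maps $\D$ into $\D$. Rearranging \eqref{eq:schur} and then differentiating gives
\begin{equation*}
    \E\,\frac{Z}{1-wZ}=\frac{S}{1-wS},\qquad\E\,\frac{Z^2}{(1-wZ)^2}=\frac{S'+S^2}{(1-wS)^2}.
\end{equation*}
Writing $\frac{1-uZ}{1-wZ}=1+(w-u)\frac Z{1-wZ}$, we deduce that for $u,w\in\D$
\begin{equation}
    \label{eq:square}
    \E\left[\Big(\frac{1-uZ}{1-wZ}\Big)^2\right]=\frac{(1-uS(w))^2+(w-u)^2S'(w)}{(1-wS(w))^2}.
\end{equation}
For $u\ne w$, the map $z\mapsto\frac{1-uz}{1-wz}$ sends a neighbourhood of $\overline\D$ to a disc which omits $0$, and squaring is injective on such a disc. So \eqref{eq:square} is non-zero by \eqref{eq:nonvanishing}. For $u=w$ it equals $1$.

Fix $0<r<1$ and put $s(w)=rS(rw)$. Applying the above at $(ru,rw)$ gives
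\begin{equation}
    \label{eq:quadratic}
    (1-us(w))^2+(w-u)^2s'(w)\ne0,\qquad|u|,|w|\le1 .
\end{equation}
Now fix $w$ with $|w|=1$ and write
\begin{equation*}
    t=ws(w),\qquad h=\re\frac{1+t}{1-t}=\frac{1-|s|^2}{|1-t|^2},\qquad q=-\frac{w^2s'}{(1-t)^2}.
\end{equation*}
Dividing \eqref{eq:quadratic} by $(1-t)^2(1-u\bar w)^2$ shows that, for every $u\in\D$, the number $q$ is not the square of
\begin{equation*}
    \frac{1-us}{(1-t)(1-u\bar w)}=\frac12\left(\frac{1+t}{1-t}+\frac{1+u\bar w}{1-u\bar w}\right).
\end{equation*}
As $u$ varies, this expression fills the half-plane of points with real part greater than $h/2$. Hence $|\re\sqrt q\,|\le h/2$, which says that $2(|q|+\re q)\le h^2$. From $\frac{1-\bar t}{1-t}=\frac{1-|t|^2}{1-t}-\bar t$ we have
\begin{equation*}
    \frac{|q|}h=\frac{|s'|}{1-|s|^2},\qquad\frac qh=-\frac{w^2s'}{1-ws}+\frac{ws'\bar s}{1-|s|^2}.
\end{equation*}
Therefore, on the unit circle,
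\begin{equation}
    \label{eq:length}
    \frac{2|s'|}{1-|s|^2}\le\re\frac{1+ws+2w^2s'}{1-ws}-\frac{2\re(ws'\bar s)}{1-|s|^2}.
\end{equation}
The first term on the right is harmonic near $\overline\D$ and equals $1$ at $0$, so its mean over the circle is $1$. The term subtracted from it is the outward normal derivative of the subharmonic function $-\log(1-|s|^2)$, and so has non-negative mean. Integrating \eqref{eq:length}, we find that the closed curve $s(\partial\D)$ has hyperbolic length at most $2\pi$.

Choose two points which divide this curve into arcs of equal length, and let $b_r$ be their hyperbolic midpoint. For any point of the curve, the distances to these two points add up to at most $\pi$. By convexity of the hyperbolic distance, the curve lies in the closed ball of radius $\pi/2$ about $b_r$. This ball is a Euclidean disc, so it contains $s(\D)$ by the maximum principle. In particular it contains $rS(0)$, so $b_r$ has a limit point $b\in\D$ as $r\uparrow1$. Thus $S(\D)$ lies in the closed ball of radius $\pi/2$ about $b$.

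The length bound also shows that $S'$ lies in the Hardy space $H^1$, so $S$ extends continuously to $\overline\D$. The real part of \eqref{eq:schur} is the Poisson integral of the law of $Z$, evaluated at $\bar w$. Hence $Z$ has the continuous density $p(\omega)=P_{S(\bar\omega)}(\omega)$, and Harnack's inequality completes the proof.
\end{proof}

For larger $N$ we compare the moments $m_j=\E[Z^j]$ with those of a Poisson kernel. By Proposition~\ref{proposition:one} we may choose $\chi$ so that $b=0$, and then
\begin{equation}
    \label{eq:normalised}
    \tfrac15\le p\le5,\qquad\text{and hence}\qquad|m_1|\le\tfrac45 .
\end{equation}
The low and high moments require different test functions.

\begin{lemma}[Low moments]
\label{lemma:low}
If $\kappa$ is $N$-admissible and \eqref{eq:normalised} holds, then $\sum_{1\le j\le N/10}|m_j-m_1^j|\le C/N$.
\end{lemma}

\begin{proof}
For $|\lambda|<\pi N$ the function $e^{\lambda z/N}$ is injective near $\overline\D$. By \eqref{eq:nonvanishing} we can write $\E e^{\lambda Z}=e^{L(\lambda)}$ on this disc, where $L$ is holomorphic, $L(0)=0$ and $\re L\le\pi N$. By Carath\'eodory's inequality, the $k$th Taylor coefficient of $L$ has modulus at most $2(\pi N)^{1-k}$. Thus
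\begin{equation*}
    L(\lambda)=m_1\lambda+R(\lambda),\qquad|R(\lambda)|\le\frac{4|\lambda|^2}{\pi N}\quad\text{for }|\lambda|\le\frac{\pi N}2 .
\end{equation*}
Let $j\le N/10$. On the circle $|\lambda|=5j/4$ we have $|e^{m_1\lambda}|\le e^j$ and $|R|\le2j^2/N\le j/5$. Using $|e^R-1|\le|R|e^{|R|}$ and $j!\le e\sqrt j\,(j/e)^j$, we obtain
\begin{equation*}
    |m_j-m_1^j|=\left|\frac{j!}{2\pi\I}\oint_{|\lambda|=5j/4}\frac{e^{m_1\lambda}(e^{R(\lambda)}-1)}{\lambda^{j+1}}\dd\lambda\right|\le\frac{2e}N\,j^{5/2}\Big(\frac45e^{1/5}\Big)^j .
\end{equation*}
Since $\frac45e^{1/5}<1$, summing over $j$ gives the result.
\end{proof}

\begin{lemma}[High moments]
\label{lemma:high}
If $\kappa$ is $2$-admissible and \eqref{eq:normalised} holds, then $|m_j|\le Cj^{-9/4}$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Fix $w\in\D$ and put $\Lambda=1-\log(1-|w|)$. Near $\overline\D$, the function $\log(1-wz)$ takes values in an open horizontal strip of width $\pi$. If $|\alpha-2|<2$, then $\re(1/\alpha)>1/4$, so the period $4\pi\I/\alpha$ of $x\mapsto e^{-\alpha x/2}$ has imaginary part greater than $\pi$. Hence $(1-wz)^{-\alpha/2}$ is injective near $\overline\D$ when $w\ne0$. By \eqref{eq:nonvanishing},
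\begin{equation*}
    \E\big[(1-wZ)^{-\alpha}\big]=e^{\psi(\alpha)}
\end{equation*}
with $\psi$ holomorphic on $|\alpha-2|<2$. On this disc $|(1-wZ)^{-\alpha}|\le e^\pi|1-wZ|^{-\re\alpha}$. We have the following three bounds, with constants independent of $w$.
\begin{itemize}
    \item On the whole disc, $\re\psi\le4\Lambda$.
    \item On $|\alpha-\frac12|\le\frac14$ we have $\re\psi\le C$, since $p\le5$ and the mean of $|1-w\omega|^{-3/4}$ over $|\omega|=1$ is bounded.
    \item Since $\re(1-wZ)^{-1/2}\ge\frac12$, we can choose the branch of $\psi$ so that $|\psi(\frac12)|\le C$.
\end{itemize}
The Borel--Carath\'eodory inequality now gives $|\psi|\le C$ on $|\alpha-\frac12|\le\frac18$ and $|\psi|\le C\Lambda$ on $|\alpha-2|\le\frac74$. Apply the two-constants theorem in the region between these two circles. It gives $|\psi(\frac72)|\le C\Lambda^\vartheta$ for an absolute constant $\vartheta<1$. Thus $|\psi(\frac72)|\le C+\Lambda/4$, and so
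\begin{equation*}
    \left|\sum_{j\ge0}\frac{\Gamma(j+7/2)}{\Gamma(7/2)\,j!}\,m_jw^j\right|=\left|\E\big[(1-wZ)^{-7/2}\big]\right|\le C(1-|w|)^{-1/4}.
\end{equation*}
Cauchy's estimate on $|w|=j/(j+1)$ yields $j^{5/2}|m_j|\le Cj^{1/4}$.
\end{proof}

We can now prove the two main results.

\begin{theorem}[Distance from the Cauchy family]
\label{theorem:stability}
Let $\kappa$ be a kernel other than a point mass, and suppose that $V_\kappa(N)<\infty$. Then $\kappa$ has a positive continuous density $k$, and there is a Cauchy density $c$ with
\begin{equation*}
    \sup_{x\in\R}\left|\log\frac{k(x)}{c(x)}\right|\le\min\left(\frac\pi2,\frac CN\right),
\end{equation*}
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
The function $V_\kappa$ is non-decreasing, so by Theorem~\ref{theorem:creation1} the kernel is $M$-admissible for all $M\le N$. Proposition~\ref{proposition:one} gives the density and the bound $\pi/2$, which also settles the case $N=1$.

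For $N\ge2$, normalise as in \eqref{eq:normalised}. The moments of $P_{m_1}$ are $m_1^j$. Expanding in Fourier series and using Lemmas~\ref{lemma:low} and~\ref{lemma:high}, we get
\begin{equation}
    \label{eq:fourier}
    \sup|p-P_{m_1}|\le2\sum_{j\ge1}|m_j-m_1^j|\le\frac CN+C\sum_{j>N/10}\Big(j^{-9/4}+(4/5)^j\Big)\le\frac CN .
\end{equation}
Both $p$ and $P_{m_1}$ are at least $1/9$, so $|\log(p/P_{m_1})|\le C/N$.
\end{proof}

\begin{theorem}[Kernels that do not create inverses]
\label{theorem:characterisation}
For a kernel $\kappa$ the following are equivalent, where $\mu$ ranges over all Borel probability measures on $\R$.
\begin{enumerate}[label=(\alph*)]
    \item $\kappa$ is a point mass or a Cauchy distribution.
    \item $n_{\mu*\kappa}(\zeta)\le n_\mu(\zeta)$ for all $\mu$ and all $\zeta\in\C^-$.
    \item $v(\mu*\kappa)\le v(\mu)$ for all $\mu$.
    \item $v(\mu*\kappa)<\infty$ whenever $v(\mu)<\infty$.
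\end{enumerate}
\end{theorem}

\begin{proof}
If (a) holds, then by \eqref{eq:cauchyshift} we have $G_{\mu*\kappa}(z)=G_\mu(z+z_0)$ for some $z_0$ with $\im z_0\ge0$. This gives (b). Clearly (b) implies (c), and (c) implies (d).

If (d) holds, then $\kappa$ is $N$-admissible for every $N$ by Theorem~\ref{theorem:creation2}. Suppose that it is not a point mass. The normalisation \eqref{eq:normalised} does not depend on $N$, and the proof of \eqref{eq:fourier} used only admissibility. Letting $N\to\infty$ there gives $p=P_{m_1}$, so $\kappa$ is a Cauchy distribution.
\end{proof}

\begin{example}[Kernels with a finite mean]
\label{example:gaussian}
Suppose that $\int|x|\dd\kappa<\infty$ and that $\kappa$ is not a point mass. This covers the Gaussian and all other log-concave densities. Such a kernel cannot dominate a positive multiple of a Cauchy distribution, so it is not $1$-admissible by Proposition~\ref{proposition:one}. For each $M$, Theorem~\ref{theorem:creation1} then gives a continuous, compactly supported density whose Stieltjes transform is univalent and omits a value $\zeta\in\C^-$, although $\zeta$ has at least $M$ inverses after convolution with $\kappa$.
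\end{example}

\section{Bounds for Voigt kernels}
\label{section:voigt}

Let $\mathcal N_\sigma$ be the centred Gaussian distribution with variance $\sigma^2>0$, and let $W_t$ denote a centred Gaussian variable with variance $t$. For the Voigt kernel $\kappa=\mathcal C_\gamma*\mathcal N_\sigma$ we have
\begin{equation}
    \label{eq:voigt}
    T_\kappa f(z)=\E f(z+\I\gamma+W_{\sigma^2}).
\end{equation}
The Cauchy factor discards all zeros of $T_{\mathcal N_\sigma}f$ up to height $\gamma$, so we need to know how high Gaussian smoothing can create zeros. The first lemma controls this by applying a line crossing count to $e^{\I\xi z}f(z)$. Counting complex zeros through the variation of the argument is in the spirit of Voorhoeve~\cite{voorhoeve}. We write $n(f;y)$ for the number of zeros of $f$ in $\im z>y$, and $x_-=\max(-x,0)$.

\begin{lemma}[Zeros after Gaussian smoothing]
\label{lemma:rolle}
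Let $\mu$ be a probability measure, $\zeta\in\C^-$, $f=G_\mu-\zeta$ and $g=T_{\mathcal N_\sigma}f$. Let $\xi,y>0$, and suppose that $f$ has no zero on the line $\im z=y$. Then
\begin{equation}
    \label{eq:rolle}
    n(g;y+\sigma^2\xi)\le n(f;y)+\frac1\pi\int_\R\Big(\xi+\im\frac{f'}f(x+\I y)\Big)_-\dd x .
\end{equation}
\end{lemma}

\begin{proof}
Put $g_t(z)=\E f(z+W_t)$. As $z\to\infty$ in $\im z\ge y$, we have $f'(z)\to0$ and $g_t(z)\to-\zeta$, uniformly for $0\le t\le\sigma^2$. In particular all terms in \eqref{eq:rolle} are finite. A slight increase in $\xi$ leaves the left side unchanged and does not increase the right side. We may therefore assume that $g$ has no zero on $\im z=y+\sigma^2\xi$.

Let $F(x)=e^{\I\xi x}f(x+\I y)$. Completing the square and shifting the contour upwards gives
\begin{equation}
    \label{eq:modulated}
    \E F(x+W_t)=e^{\I\xi x-t\xi^2/2}\,g_t\big(x+\I(y+t\xi)\big).
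\end{equation}
Let $\alpha$ be a continuous argument of $F$, so that $\alpha'(x)=\xi+\im(f'/f)(x+\I y)$. This function is real analytic and tends to $\xi$ at infinity, so it has finitely many zeros. Let $D(\theta)$ be the number of points $x$ with $\alpha(x)\in\theta+\pi\mathbb Z$ and $\alpha'(x)<0$. Then $\int_0^\pi D(\theta)\dd\theta=\int_\R(\alpha')_-\dd x$. Fix $\theta$ such that $\theta+\pi\mathbb Z$ contains no critical value of $\alpha$ and
\begin{equation*}
    D(\theta)\le\frac1\pi\int_\R(\alpha')_-\dd x .
\end{equation*}

The function $u(t,x)=\im\big(e^{-\I\theta}\,\E F(x+W_t)\big)$ solves the heat equation. Choose $a<0<b$ of large modulus such that $-\zeta e^{\I(\xi x-\theta)}$ lies on the positive imaginary axis at $x=a$ and at $x=b$. Then $\xi(b-a)=2\pi m$ for an integer $m$. By \eqref{eq:modulated}, $u(t,a)$ and $u(t,b)$ are positive for $0\le t\le\sigma^2$.

At both ends of $[a,b]$, the function $\alpha-\theta$ is close to $\pi/2$ modulo $2\pi$. By the argument principle, its increment over $[a,b]$ is close to $2\pi(m+n(f;y))$. So its upward crossings of $\pi\mathbb Z$ outnumber its downward crossings by exactly $2(m+n(f;y))$. Hence $u(0,\cdot)$ has at most
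\begin{equation*}
    2\big(m+n(f;y)\big)+2D(\theta)
\end{equation*}
zeros in $[a,b]$. In the same way, the argument principle and \eqref{eq:modulated} show that $u(\sigma^2,\cdot)$ has at least $2(m+n(g;y+\sigma^2\xi))$ sign changes in $[a,b]$. Theorem~\ref{theorem:sturm} now gives \eqref{eq:rolle}.
\end{proof}

To apply the lemma we need a bound on $f'/f$ which is linear in the valence and allows $f$ to have zeros. Estimates of this kind belong to the length--area theory of multivalent functions~\cite[Chapter 2]{hayman}. We give a short proof using the truncation argument of~\cite{benilan}.

\begin{lemma}
\label{lemma:logderivative}
There is an absolute constant $B\ge1$ with the following property. If $f$ is holomorphic on $\C^+$, takes each value at most $N$ times, and has zeros $a_1,\dots,a_l$, then
\begin{equation*}
    \left|\frac{f'(z)}{f(z)}-\sum_{j=1}^l\frac1{z-a_j}\right|\le\frac{BN}{\im z},\qquad z\in\C^+ .
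\end{equation*}
\end{lemma}

\begin{proof}
Let $\Delta$ be the disc with centre $z$ and radius $\frac12\im z$. Let $m$ be a median of $U=\log|f|$ on $\Delta$ with respect to area, and let $U_k$ be $U-m$ truncated to $[-k,k]$. Changing variables by $w=f(z)$ gives
\begin{equation*}
    \int_\Delta|\nabla U_k|^2\dd A\le N\int_{e^{m-k}<|w|<e^{m+k}}\frac{\dd A(w)}{|w|^2}=4\pi Nk .
\end{equation*}
Since $U_k$ has median zero, the Sobolev--Poincar\'e inequality shows that the mean of $U_k^4$ over $\Delta$ is at most $C(Nk)^2$. So $|U-m|\ge k$ on at most a proportion $CN^2/k^2$ of $\Delta$. Integrating $\min(1,CN^2/k^2)$ over $k>0$, we see that the mean of $|U-m|$ is at most $CN$.

The same conclusion holds for the polynomial $Q=\prod_j(\cdot-a_j)$, which is constant or takes each value at most $l\le N$ times. Hence the harmonic function $\log|f/Q|$ differs from a constant by at most $CN$ in mean over $\Delta$. The interior gradient estimate at the centre of $\Delta$ gives the result.
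\end{proof}

Let $\mathrm{He}_n(x)=\E[(x+\I W_1)^n]$ be the $n$th Hermite polynomial and let $h_n$ be its largest zero. Recall that $h_n\sim2\sqrt n$ as $n\to\infty$~\cite[Chapter VI]{szego}.

\begin{theorem}[Bounds for Voigt kernels]
\label{theorem:voigt}
Let $\kappa=\mathcal C_\gamma*\mathcal N_\sigma$ with $\gamma,\sigma>0$, and let $B$ be as in Lemma~\ref{lemma:logderivative}.
\begin{enumerate}[label=(\roman*)]
    \item If $\gamma^2\ge5BN\sigma^2$, then $n_{\mu*\kappa}(\zeta)\le n_\mu(\zeta)$ for all $\zeta\in\C^-$ and all $\mu$ with $v(\mu)\le N$. In particular $V_\kappa(N)\le N$.
    \item If $\gamma^2>8N\sigma^2$, then $V_\kappa(N)<\infty$.
    \item If $\gamma<\sigma h_{2N}$, then $V_\kappa(N)=\infty$.
\end{enumerate}
Consequently, as $\gamma/\sigma\to\infty$, the largest $N$ with $V_\kappa(N)<\infty$ is asymptotic to $\gamma^2/(8\sigma^2)$.
\end{theorem}

\begin{proof}
Let $v(\mu)\le N$ and $\zeta\in\C^-$. Let $f=G_\mu-\zeta$ have zeros $a_1,\dots,a_l$ in $\C^+$, and put $g=T_{\mathcal N_\sigma}f$. Then $n_\mu(\zeta)=l$ and $n_{\mu*\kappa}(\zeta)=n(g;\gamma)$. Below, $y$ is chosen close to $\gamma/2$ and different from every $\im a_j$, and $z=x+\I y$. The function $x\mapsto\im\frac1{z-a_j}$ is positive if $\im a_j>y$. Otherwise it is negative, with integral $-\pi$. Thus
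\begin{equation}
    \label{eq:zerosbelow}
    n(f;y)+\frac1\pi\sum_{j=1}^l\int_\R\Big(\im\frac1{z-a_j}\Big)_-\dd x=l .
\end{equation}

(i) Take $\xi=BN/y$. Then $y+\sigma^2\xi<\gamma$ when $y$ is close to $\gamma/2$. By Lemma~\ref{lemma:logderivative}, the integrand in \eqref{eq:rolle} is at most $\sum_j(\im\frac1{z-a_j})_-$. So \eqref{eq:rolle} and \eqref{eq:zerosbelow} give $n(g;\gamma)\le l$.

(ii) Fix $r<1$ with $8N\sigma^2<r\gamma^2$ and take $\xi=2N/(ry)$. Again $y+\sigma^2\xi<\gamma$ when $y$ is close to $\gamma/2$. Let $E$ be the set of $x$ such that $|z-a_j|<r|\bar z-a_j|$ for some $j$. This inequality implies $|z-a_j|<2y/(1-r)$, so $E$ has length at most $4Ny/(1-r)$.

If $x\notin E$, then the function
\begin{equation*}
    w\mapsto f\Big(\frac{z-r\bar zw}{1-rw}\Big)
\end{equation*}
is zero-free on $\D$. Theorem~\ref{theorem:hayman} gives $2ry\,|f'(z)/f(z)|\le4N$, so the integrand in \eqref{eq:rolle} vanishes at $x$. On $E$ the integrand is at most $BN/y+\sum_j(\im\frac1{z-a_j})_-$, by Lemma~\ref{lemma:logderivative}. Using \eqref{eq:zerosbelow}, we conclude that
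\begin{equation*}
    n_{\mu*\kappa}(\zeta)\le N+\frac{4BN^2}{\pi(1-r)} .
\end{equation*}
This bound does not depend on $\mu$ or $\zeta$.

(iii) For $0<\delta<1$, the function $\varphi_\delta(z)=\big(\frac{z+\I\delta}{1-\I\delta z}\big)^2$ lies in $\mathcal S$. It satisfies $|\varphi_\delta(z)|\le(1+|z|)^2$ on $\C^+$ and tends to $z^2$ as $\delta\to0$. By \eqref{eq:voigt} and dominated convergence,
\begin{equation*}
    T_\kappa(\varphi_\delta^N)(z)\to\E\big[(z+\I\gamma+W_{\sigma^2})^{2N}\big]=(\I\sigma)^{2N}\,\mathrm{He}_{2N}\Big(\frac{z+\I\gamma}{\I\sigma}\Big)
\end{equation*}
locally uniformly. The limit vanishes at $\I(\sigma h_{2N}-\gamma)\in\C^+$. By Hurwitz's theorem $\kappa$ is not $N$-admissible, and Theorem~\ref{theorem:creation1} applies.

The last assertion follows from (ii), (iii) and $h_{2N}^2\sim8N$.
\end{proof}

\begin{example}[Optimality of the rate $1/N$]
\label{example:sharp}
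Let $\kappa=\mathcal C_1*\mathcal N_\sigma$ with $\sigma^2=1/(5BN)$, so that $V_\kappa(N)\le N$ by Theorem~\ref{theorem:voigt}. The characteristic function of every Cauchy density $c$ satisfies $\hat c(1)^2=\hat c(2)$. For the density $k$ of $\kappa$ we therefore have
\begin{equation*}
    e^{-2}\big(e^{-\sigma^2}-e^{-2\sigma^2}\big)=\hat k(1)^2-\hat k(2)\le3\inf_c\|k-c\|_{L^1}\le3\big(e^{d(\kappa)}-1\big).
\end{equation*}
Hence $d(\kappa)\ge1/(CN)$. So the rate in Theorem~\ref{theorem:stability} cannot be improved, even under the stronger hypothesis $V_\kappa(N)\le N$.
\end{example}

\section{Conclusion}
\label{section:conclusion}

The number of inverses of a Stieltjes transform and the crossing number which bounds it respond very differently to convolution. Every P\'olya frequency kernel preserves a bound on the crossings, whereas only point masses and Cauchy distributions preserve every bound on the inverses. A bound $N$ on the inverses does survive Gaussian smoothing of variance $\sigma^2$ if this is accompanied by Cauchy smoothing whose width is a sufficiently large multiple of $\sigma\sqrt N$.

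Two questions remain open. For a fixed $N$, we have determined up to a constant factor how far a kernel with $V_\kappa(N)\le N$ can be from the Cauchy family, but we have not described these kernels exactly. We also do not know whether the constant $5B$ in Theorem~\ref{theorem:voigt}(i) can be lowered to $8$, which by part (iii) would be best possible.

\begin{thebibliography}{99}

\bibitem{angenent} S. Angenent, The zero set of a solution of a parabolic equation, \textit{J. Reine Angew. Math.} 390 (1988).

\bibitem{bauer} R. O. Bauer, Chordal Loewner families and univalent Cauchy transforms, \textit{J. Math. Anal. Appl.} 302 (2005), arXiv:math/0306130.

\bibitem{benilan} P. B\'enilan, L. Boccardo, T. Gallou\"et, R. Gariepy, M. Pierre and J. L. V\'azquez, An $L^1$-theory of existence and uniqueness of solutions of nonlinear elliptic equations, \textit{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 22 (1995).

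\bibitem{campbell} D. M. Campbell and V. Singh, Valence properties of the solution of a differential equation, \textit{Pacific J. Math.} 84 (1979).

\bibitem{chenolver} J. Chen and S. Olver, Computing inverses of Stieltjes transforms of probability measures, arXiv:2410.16178 (2024).

\bibitem{fhs} U. Franz, T. Hasebe and S. Schlei{\ss}inger, Monotone increment processes, classical Markov processes, and Loewner chains, \textit{Dissertationes Math.} 552 (2020), arXiv:1811.02873.

\bibitem{gleason} A. M. Gleason, A characterization of maximal ideals, \textit{J. Analyse Math.} 19 (1967).

\bibitem{goodman} A. W. Goodman, The valence of sums and products, \textit{Canad. J. Math.} 20 (1968).

\bibitem{hartmann} F. W. Hartmann and T. H. MacGregor, Matrix transformations of univalent power series, \textit{J. Austral. Math. Soc.} 18 (1974).

\bibitem{hayman} W. K. Hayman, \textit{Multivalent Functions}, second edition, Cambridge University Press, 1994.

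\bibitem{ibragimov} I. A. Ibragimov, On the composition of unimodal distributions, \textit{Theory Probab. Appl.} 1 (1956).

\bibitem{kahane} J.-P. Kahane and W. \.Zelazko, A characterization of maximal ideals in commutative Banach algebras, \textit{Studia Math.} 29 (1968).

\bibitem{polya} G. P\'olya and I. J. Schoenberg, Remarks on de la Vall\'ee Poussin means and convex conformal maps of the circle, \textit{Pacific J. Math.} 8 (1958).

\bibitem{schoenberg} I. J. Schoenberg, On P\'olya frequency functions II: variation-diminishing integral operators of the convolution type, \textit{Acta Sci. Math. (Szeged)} 12 (1950).

\bibitem{szego} G. Szeg\H{o}, \textit{Orthogonal Polynomials}, fourth edition, American Mathematical Society, 1975.

\bibitem{voorhoeve} M. Voorhoeve, On the oscillation of exponential polynomials, \textit{Math. Z.} 151 (1976).

\end{thebibliography}

\end{document}
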